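# ROOT-T ESTIMATION OF BAND-AVERAGED CAUSAL EFFECTS FOR CONFOUNDED GAUSSIAN LINEAR PROCESSES: A COMPLETE GRAPHICAL CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of frequency domain causal effects in stationary Gaussian linear processes when hidden confounders are present and only the mixed process graph is known. Links may act at all lags $k\ge 0$, filters and covariances decay like $k^{-s}$ for some $s>2$, and cycles are allowed if feedback is contractive. We give a criterion, based on bipartite matchings, that is necessary and sufficient for the average of an effect over a frequency band to be estimable at rate $\sqrt T$, locally uniformly, at almost every parameter. For direct, path and total effects it can be checked in polynomial time. When it holds, a single estimator is asymptotically normal on an open set of full measure and yields Wald confidence regions. Under a further graphical condition, this estimator attains the semiparametric efficiency bound almost everywhere. The criterion differs from identifiability. It admits effects that cannot be recovered frequency by frequency, and it excludes some effects that are identified at almost every parameter.

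## 1. Introduction

Whether one process drives another is often a question about a particular time scale. For linear systems it can be posed on the process graph, which has one vertex for each time series. Every link carries a function on the unit circle, and causal effects are sums of products of these functions [2]. The average of an effect over a band of frequencies describes its size on the corresponding time scales.

Reiter, Wahl, Hegerl and Runge [1] developed the asymptotic theory of such effects for structural vector autoregressive (SVAR) processes. They derived Wald tests and, extending [4], showed that least squares on the true lags is optimal. Their theory needs a bound on the lags and the absence of hidden processes. They name optimal estimation with less information about the lags, and the treatment of hidden processes, as open directions.

Work on hidden confounding has concentrated on identification. For independent observations, the half-trek criterion and its extensions give sufficient conditions [5, 6, 7], and complete criteria exist for trees [8] and for non-Gaussian errors [9]. For time series, half-trek arguments can be applied at each frequency [3], and finite lag structures provide additional instruments [10, 11]. Related questions arise for dynamic networks [12]. With unbounded lags, however, the parameter is infinite dimensional, and an identified quantity can have infinite variance bound [13, 14]. Identification then does not tell us whether an analysis like that of [1] is possible.

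This paper determines when it is possible, for every mixed graph and separately for each effect. To our knowledge, no such characterisation of root-$T$ estimability was available.

Section 2 describes the model. Section 3 gives the criterion and the main result, Theorem 1. Section 4 constructs the estimator and establishes its asymptotic distribution and efficiency. All proofs are in the appendix.

## 2. Preliminaries

*2.1. Graphical modelling.* A *mixed process graph* $G=(V,D,B)$ has a finite vertex set $V$, directed links $D$ and bidirected links $B$. Directed cycles are allowed. A link $u\leftrightarrow v$ means that hidden processes may act on both $u$ and $v$. We put
$$\mathrm{Pa}(v)=\{v\}\cup\{u:u\to v\},\qquad \mathrm{Sib}(v)=\{v\}\cup\{u:u\leftrightarrow v\},$$
and extend such notation to sets by taking unions.

*2.2. Linear processes with hidden confounding.* Let $\mu$ be the uniform distribution on the unit circle $S^1$, and let $\langle f,g\rangle=\int\operatorname{tr}(fg^*)\,d\mu$, with norm $\|\cdot\|_2$. We write $f(z)=\sum_k f[k]z^k$ and call $f$ *causal* if $f[k]=0$ for $k<0$. Parameters, their perturbations and gradients have real coefficients.

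We observe $T$ consecutive values of the centred stationary Gaussian process
$$\mathbb X_v=\sum_{u\to v}\lambda_{u,v}*\mathbb X_u+\mathbb X^{\mathrm I}_v .$$
The link functions $h_{u,v}(z)=\sum_{k\ge0}\lambda_{u,v}(k)z^k$ are causal. The noise $\mathbb X^{\mathrm I}$ includes the hidden processes, and its spectral density $\Omega$ satisfies $\Omega_{uv}=0$ for $u\notin\mathrm{Sib}(v)$. Let $A_{vv}=1$, $A_{vu}=-h_{u,v}$ for $u\to v$, and $A_{vu}=0$ otherwise. The parameter is $\theta=(A,\Omega)$, and the spectral density of $\mathbb X$ is
$$S(\theta)=\sum_k\mathbb E[\mathbb X(t)\mathbb X(t-k)^\top]z^k=A^{-1}\Omega A^{-*}.$$

Fix $s>2$ and $R>1$. Consider the box in which every free coefficient of $\theta$ at lag $k$ has absolute value at most $R(1+|k|)^{-s}$. It is compact under coefficientwise convergence, which on the box is the same as uniform convergence. *Almost every* refers to the product of the uniform distributions on its sides. Sets of full measure are dense.

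The parameter space $\Theta$ is the open part of the box on which, for all $z\in S^1$ and $v\in V$,
$$\Omega(z)\succ R^{-1}\mathbb I,\qquad \sum_{u\to v\text{ on a directed cycle}}\ \sum_k|\lambda_{u,v}(k)|<1-R^{-1}. \tag{1}$$
Weak inequalities define the compact set $\bar\Theta$. The second condition is void for acyclic graphs. An SVAR process with exogenous hidden processes as in [3], satisfying the stability condition of [1], lies in $\Theta$ for large $R$.

*2.3. Causal quantities.* A *causal quantity* $\tau$ is a non-constant real polynomial in the link functions and the entries of the matrices $(A_{Q,Q})^{-1}$, $Q\subset V$. Examples are link functions, their products along paths, and the total effect $(A^{-1})_{wu}/(A^{-1})_{uu}$ of $u$ on $w\neq u$.

We regard $\tau$ as a rational function of the matrix $A$ that is unchanged by rescaling rows. It is defined whenever all principal minors are non-zero. By (1), this holds for $A(z)$ when $|z|\le1$.

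Let $\mathcal B$ be a closed arc of positive length in the open upper half circle. Our estimand is
$$\beta(\theta)=\frac1{\mu(\mathcal B)}\int_{\mathcal B}\tau(A(z))\,d\mu(z)\in\mathbb C=\mathbb R^2 .$$
For $a\in\mathbb R^2$ we have $a^\top\beta=\int\psi_a\tau\,d\mu$. Here $\psi_a$ equals $(a_1-ia_2)/(2\mu(\mathcal B))$ on $\mathcal B$, the conjugate value on the conjugate arc, and zero elsewhere.

*2.4. Estimability.* We call $\beta$ *root-$T$ estimable at $\theta$* if there are estimators $\hat\beta_T$ and a neighbourhood $O$ of $\theta$ with
$$\lim_{c\to\infty}\limsup_{T\to\infty}\ \sup_{\theta'\in O}\mathbb P_{\theta'}\big(\sqrt T\,|\hat\beta_T-\beta(\theta')|>c\big)=0 .$$

For a direction $\dot\theta$ with finitely many non-zero coefficients, let $\dot S$ and $\dot\beta$ be the derivatives of $S$ and $\beta$. The *information bound* for $a^\top\beta$ is the supremum of the asymptotic Cramér–Rao bounds,
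$$\sup_{\dot\theta}\ \frac{(a^\top\dot\beta)^2}{\frac12\int\operatorname{tr}\big((S^{-1}\dot S)^2\big)d\mu},$$
with $0/0=0$. A *gradient* of $a^\top\beta$ is a Hermitian $g\in L^2$ with $\langle g,\dot S\rangle=a^\top\dot\beta$ for all $\dot\theta$. By the Riesz representation theorem, the bound is finite exactly when a gradient exists. It is then the minimum over gradients of
$$2\int\operatorname{tr}(gSgS)\,d\mu. \tag{2}$$

## 3. A graphical criterion for root-T estimability

*3.1. Instruments and leak sets.* Consider the matrix $\Gamma=[A\mid\Omega]$. Its rows are indexed by $V$ and its columns by $V\cup V'$, where $V'$ is a copy of $V$. Row $x$ is supported on
$$\sigma(x)=\mathrm{Pa}(x)\cup\mathrm{Sib}(x)'.$$
All matchings refer to the bipartite graph that joins row $x$ to the columns $\sigma(x)$. A set of rows $U$ *absorbs* a set of columns $J$ if $\sigma(U)\cap J$ can be matched into $U$.

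An *instrument relation* $I$ is a set of pairs $\{u,v\}$ with $u\notin\mathrm{Sib}(v)$. Put $I_v=\{u:\{u,v\}\in I\}$ and
$$J_v(I)=(V\setminus\mathrm{Pa}(v))\cup (I_v)'.$$
These columns are the zero restrictions used for the equation of $v$. The *leak set* $W_v(I)$ consists of the rows missed by some maximum matching between $V$ and $J_v(I)$, as in the Dulmage–Mendelsohn decomposition [15]. It always contains $v$. Its other elements are the processes whose noise can be mixed into the equation of $v$ without violating the restrictions.

A family $(U_v)_{v\in V}$ of subsets of $V$ is *balanced for $I$* if each $U_v$ absorbs $J_v(I)$ and
$$u\in\mathrm{Sib}(U_v)\iff v\in\mathrm{Sib}(U_u)\qquad\text{for all }\{u,v\}\in I.$$

Starting from the set $I^0$ of all non-sibling pairs, we discard pairs in two steps.

**Step 1.** Obtain $I^{t+1}$ from $I^t$ by discarding every pair $\{u,v\}$ with $u\in\mathrm{Sib}(W_v(I^t))$. Repeat until nothing changes, and call the result $I^\dagger$.

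**Step 2.** Let $(U_v)$ be the largest balanced family for $I^\dagger$. Discard every pair with $u\in\mathrm{Sib}(U_v)$, and call the result $I^*$.

**Proposition 1.** *The largest balanced family exists. The relations $I^\dagger$, $I^*$ and their leak sets can be computed in polynomial time.*

The idea behind the two steps is as follows. The restriction $\Omega_{vu}=0$ holds at all lags. Since filters are causal, its positive lags mainly constrain the links into $v$, and its negative lags the links into $u$. Two processes can therefore serve as instruments for each other. If $v$ has too few instruments, however, combinations of its causal filters can approximate non-causal ones and use up both halves of the restriction. This is Step 1. Step 2 removes the pairs for which each side can use up its own half.

*3.2. The main result.* A complex matrix with the zero pattern of $\Gamma$, or of $A$, is *regular* if the rank of each submatrix equals the size of its maximum matching.

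For $I\in\{I^\dagger,I^*\}$, we call $\tau$ *$I$-invariant* if the following holds for every regular $A$ and every $v$. Whenever the row vector $m$ is supported on $W_v(I)$ and $mA$ is supported on $\mathrm{Pa}(v)$, the derivative of $\tau$ vanishes in the direction that adds $mA$ to row $v$.

**Theorem 1.** *In the model of Section 2, for every mixed process graph, causal quantity $\tau$ and band $\mathcal B$, the following are equivalent.*

1. *$\tau$ is $I^*$-invariant.*
2. *$\beta$ is root-$T$ estimable at almost every $\theta\in\Theta$.*
3. *Both components of $\beta$ have finite information bound at almost every $\theta\in\Theta$.*

*If these conditions fail, there is a non-empty open subset of $\Theta$ at no point of which $\beta$ is root-$T$ estimable. If $\tau$ is not even $I^\dagger$-invariant, this subset can be taken to be $\Theta$.*

For the usual effects, invariance can be read off the graph.

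**Proposition 2.** *Let $I\in\{I^\dagger,I^*\}$ and $Y_v=W_v(I)\setminus\{v\}$.*

1. *The link function $h_{p,v}$ is $I$-invariant if and only if neither $p$ nor $v$ lies in $\mathrm{Pa}(Y_v)$.*
2. *The path function of a directed path without repeated vertices is $I$-invariant if and only if all its link functions are.*
3. *The total effect of $u$ on $w$ is $I$-invariant if and only if $u\notin Y_v$ for every $v$ that has a possibly empty directed path to $w$ avoiding $u$.*

**Example 1 (estimable, but not frequency by frequency).** Let $p\to v_i$ and $p\leftrightarrow v_i$ for $i=1,2,3$. Then $J_{v_1}(I^0)=\{v_2,v_3,v_2',v_3'\}$. The rows $p,v_2,v_3$ can be matched into these columns, and no non-empty subset of these rows absorbs them. By symmetry no pair is discarded, and all three links satisfy the criterion.

Yet $S(z)$ does not determine $h_{p,v_i}(z)$ when $\Omega_{v_ip}(z)\neq0$. For any real $t$, adding $(1-e^{it})\Omega_{v_ip}/\Omega_{pp}$ to each $h_{p,v_i}$ leaves the three residuals uncorrelated at $z$. Estimation here rests on the causality of the filters. With two outcomes instead of three, Step 2 discards the only pair and the criterion fails.

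**Example 2 (identified, but nowhere root-$T$ estimable).** Let $V=\{p_1,p_2,v,w\}$ with $p_1\to v\leftarrow p_2$, and let all pairs except $\{v,w\}$ be siblings. Then $W_v(I^0)=\{v,p_1,p_2\}$, and Step 1 discards the pair. The band averages of the two links are root-$T$ estimable at no parameter.

Nevertheless both links are identified almost everywhere. A family balanced for $I^0$ must have $U_w\subset\{w\}$, and hence $U_v\subset\{v\}$. Identification then follows from Lemma 5.

## 4. Asymptotic distribution and efficiency

Let $\hat S=\sum_{|k|\le T^{1/3}}\hat\Sigma(k)z^k$, where $\hat\Sigma(k)$ are the sample autocovariances with divisor $T$. Let $\hat\theta$ be a measurable minimiser of $\|\hat S-S(\theta)\|_2$ over $\bar\Theta$. It need not be consistent, since parts of the model may be unidentified.

Among the gradients of $a^\top\beta$ at $\theta$ of the form $A^*\alpha A$, with $\alpha$ supported on $I^*$, let $g_{\theta,a}$ minimise (2). Set $g_{\theta,a}=0$ if there is none. Writing $g_{\theta,1},g_{\theta,2}$ for the two coordinate vectors $a$, define
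$$\hat\beta_j=\beta_j(\hat\theta)+\big\langle g_{\hat\theta,j},\,\hat S-S(\hat\theta)\big\rangle,\qquad \mathrm{acov}(\theta)_{jl}=2\int\operatorname{tr}(g_{\theta,j}Sg_{\theta,l}S)\,d\mu .$$

**Theorem 2.** *Suppose $\tau$ is $I^*$-invariant. There is an open set $\Theta^*\subset\Theta$ of full measure on which $\mathrm{acov}$ is continuous and positive definite, such that under every sequence $\theta_T\to\theta\in\Theta^*$,*
$$\sqrt T\big(\hat\beta-\beta(\theta_T)\big)\to_d\mathcal N(0,\mathrm{acov}(\theta)),\qquad \mathrm{acov}(\hat\theta)\to_p\mathrm{acov}(\theta).$$
*If $I^*=I^\dagger$, then for almost every $\theta$ and all $a$, the variance $a^\top\mathrm{acov}(\theta)a$ equals the information bound.*

Consequently
$$T(\hat\beta-\beta)^\top\mathrm{acov}(\hat\theta)^{-1}(\hat\beta-\beta)\to_d\chi^2(2)$$
uniformly on compact subsets of $\Theta^*$. This gives Wald tests and confidence ellipses without a bound on the lags. Since $\Theta^*$ is open and dense, it contains a dense set of models with finitely many lags.

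## 5. Discussion

Theorem 1 settles, within the model of Section 2, which band-averaged effects admit inference at the parametric rate almost everywhere. The examples show that this class is determined neither by identification at single frequencies nor by generic identification from the whole spectrum.

The necessity of the criterion is relative to the information in the mixed graph. Knowing that some contemporaneous effects are absent, or that there are few hidden processes, may make more effects estimable. When Step 2 discards a pair, our estimator remains valid, but we have not shown that it is efficient. The estimator also uses $s$ and $R$, and we make no claim about the cost of computing $\hat\theta$.

## Appendix A. Technical preliminaries

*A.1. Matchings.* For regular $\Gamma$, a set $U$ absorbs $J$ exactly when $\Gamma_{U,\sigma(U)\cap J}$ has full column rank. We say that a row vector $m$ is *null on $J$* if $m\Gamma_{V,J}=0$.

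**Lemma 1.** *Let $\Gamma$ be regular, and let $W$ be the set of rows missed by some maximum matching between $V$ and $J$.*

*(a) Vectors null on $J$ are supported on $W$, and one of them has support $W$.*

*(b) The support $P$ of a vector null on $J$ absorbs $J$. Moreover, every non-empty $Z\subset\sigma(P)\cap J$ has more than $|Z|$ neighbours in $P$.*

*(c) If $U\supset W$ absorbs $J$, then every vector null on $J\setminus\sigma(U)$ is supported on $U$.*

*(d) If $U$ absorbs $J$ and $U_1$ absorbs a set containing $J\setminus\sigma(U)$, then $U\cup U_1$ absorbs $J$.*

*Proof.* (a) A row lies in $W$ exactly when deleting it preserves the rank.

(b) Suppose $Z\subset\sigma(P)\cap J$ is a minimal dependent set of columns on the rows $P$. By regularity and Hall's theorem, $Z$ has $|Z|-1\ge1$ neighbours in $P$. The rank is $|Z|-1$, so these rows are independent on $Z$. This contradicts the existence of the null vector. Hence every $Z$ has rank $|Z|$. Its neighbouring rows are dependent on $Z$, so there are more than $|Z|$ of them.

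(c) Subtract a vector supported on $U$ to obtain a vector null on $J$, and use (a).

(d) The columns outside $\sigma(U)$ are matched by the second matching to rows outside $U$. ∎

*Proof of Proposition 1.* By Lemma 1(d), unions of balanced families are balanced. To find the largest, start with $U_v=V$ and apply two rules as long as they remove something.

- If $\{u,v\}\in I^\dagger$ and $u\notin\mathrm{Sib}(U_v)$, remove $\mathrm{Sib}(v)$ from $U_u$.
- If $Z\subset\sigma(U_v)\cap J_v(I^\dagger)$ is a minimal set that cannot be matched into $U_v$, remove its neighbours from $U_v$.

The first rule clearly removes no element of a balanced family. For the second, suppose an absorbing set $P\subset U_v$ contained a neighbour of $Z$. We could match $Z\cap\sigma(P)$ into $P$, and the proper subset $Z\setminus\sigma(P)$ into $U_v\setminus P$, which is a contradiction.

The final family is balanced. Both steps have at most $|V|^2$ rounds, each requiring polynomially many matching computations. ∎

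From now on $(U_v)$ denotes the family in Step 2, and
$$W_v=W_v(I^*),\qquad C_v=\mathrm{Pa}(W_v)\setminus\mathrm{Pa}(v).$$

**Lemma 2.** *We have $W_v\subset U_v$. If $x\in W_v$, then $W_x\subset W_v$ and $I^*_v\subset I^*_x$.*

*Proof.* Write $W_v^t=W_v(I^t)$ and $J_v^t=J_v(I^t)$. The sets $W^t_v$ increase with $t$. We first prove two statements by induction, the first being void for $t=0$.

- $(\mathrm a_t)$ If $\{u,v\}\in I^t$, then $W_u^{t-1}\subset I_v^t$.
- $(\mathrm b_t)$ If $U\supset W_v^t$ absorbs $J_v^t$, then $J_v^t\setminus\sigma(U)\subset J_x^t$ and $W_x^t\subset U$ for all $x\in U$.

*$(\mathrm a_t)$ implies $(\mathrm b_t)$.* Put $J=J_v^t\setminus\sigma(U)$. We show by induction on $r\le t$ that $J\subset J_x^r$ and $W_x^r\subset U$ for all $x\in U$. The first inclusion is clear for $r=0$, and it always implies the second by Lemma 1(a) and (c).

Let $r<t$, and suppose $u'\in J$, $x\in U$ and $\{u,x\}\in I^r\setminus I^{r+1}$. Since $u\notin\mathrm{Sib}(U)\supset\mathrm{Sib}(W_x^r)$, we must have $x\in\mathrm{Sib}(W_u^r)$. Thus
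$$Z=U\cap\mathrm{Sib}(W_u^r),\qquad Z_1=W_u^r\cap\mathrm{Sib}(U)$$
are non-empty. The induction hypothesis gives $Z\subset I_u^r$, so $|Z_1|>|Z|$ by Lemma 1(b). By $(\mathrm a_t)$ we have $Z_1\subset I_v^t$. The columns $Z_1'$ can therefore be matched into $U$, and hence into $Z$. This is a contradiction.

*$(\mathrm b_t)$ implies $(\mathrm a_{t+1})$.* Let $\{u,v\}\in I^{t+1}$. Applying $(\mathrm b_t)$ to the leak sets gives $W_v^t\subset I_u^t$ and $W_u^t\subset I_v^t$. The sets $W_v^t\cap\mathrm{Sib}(W_u^t)$ and $W_u^t\cap\mathrm{Sib}(W_v^t)$ are empty, since otherwise each would be larger than the other by Lemma 1(b). For $y\in W_u^t$ we also have $W_y^t\subset W_u^t$. Hence the pair $\{y,v\}$ is not discarded.

*Step 2.* The family $(W_v(I^\dagger))$ is balanced, so it is contained in $(U_v)$. Statement (b) therefore applies to $U_v$ and $I^\dagger$. Together with Lemma 1(d), it shows that $\tilde U_v=\bigcup_{x\in U_v}U_x$ absorbs $J_v(I^\dagger)$.

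Let $\{u,v\}\in I^\dagger$ with $u\notin\mathrm{Sib}(\tilde U_v)$. Then $v\notin\mathrm{Sib}(U_u)$, and (b) gives $U_v\subset I^\dagger_u$ and $U_u\subset I^\dagger_v$. Balance at the pairs $\{u,x\}$, $x\in U_v$, gives $U_v\cap\mathrm{Sib}(U_u)=\emptyset$. Balance at the pairs $\{y,v\}$, $y\in U_u$, then gives $v\notin\mathrm{Sib}(\tilde U_u)$. So $(\tilde U_v)$ is balanced, and $\tilde U_v=U_v$.

Now let $u\in I_v^*$ and $x\in U_v$. Then $\{u,x\}\in I^\dagger$ and $u\notin\mathrm{Sib}(U_x)$, so $u\in I^*_x$.

Finally, Lemma 1(c) for $U_v$ and $J_v(I^\dagger)$ gives $W_v\subset U_v$. For $x\in W_v$ we have $J_v(I^*)\setminus\sigma(W_v)\subset J_x(I^*)$, and Lemma 1(c) gives $W_x\subset W_v$. ∎

Call a matrix a *$W$-matrix* if row $v$ is supported on $W_v$ for each $v$. By Lemma 2, the $W$-matrices form an algebra, and
$$\{u,v\}\in I^*,\ x\in W_v,\ y\in W_u\ \Longrightarrow\ \{x,y\}\in I^*. \tag{3}$$

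*Proof of Proposition 2.* We may take $m_v=0$ and normalise the diagonal of $A$ to one. Since $I_v\cap\mathrm{Sib}(W_v(I))=\emptyset$, the admissible vectors $m$ have joint support $Y_v$. They depend only on the columns of $A$ outside $\mathrm{Pa}(v)$.

The derivative of $h_{p,v}$ is $-\sum_xm_x(A_{xp}-A_{xv}A_{vp})$. The bracket vanishes if $p,v\notin\mathrm{Pa}(x)$. The other brackets are linearly independent polynomials in columns $p$ and $v$. This proves the first claim. The second follows because each row of $A$ enters at most one factor.

With $F=A^{-1}$, the derivative of the total effect is
$$-m_u\,(F_{wv}-F_{wu}F_{uv}/F_{uu})/F_{uu}.$$
The bracket vanishes for $v=u$. Otherwise it is the $(w,v)$ entry of $(A_{V\setminus u,V\setminus u})^{-1}$, which is a non-zero function exactly when the stated path exists. ∎

*A.2. Behaviour at large lags.* Let $\mathcal A$ be the space of functions with $\|f\|_{\mathcal A}=\sup_k(1+|k|)^s|f[k]|<\infty$. In a product of $j$ factors, some factor carries at least a fraction $1/j$ of the lag. Hence
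$$\|f_1\cdots f_j\|_{\mathcal A}\le j^s\sum_i\|f_i\|_{\mathcal A}\prod_{l\ne i}\|f_l\|_{\ell^1}.$$
By (1) and the Neumann series, $A^{-1}$ is causal, and $A^{-1}$ and $S$ are bounded in $\mathcal A$ uniformly on $\bar\Theta$. As $s>2$, they are also bounded in $C^1$.

If $f\in\mathcal A$ has no zero on $S^1$, then $1/f\in\mathcal A$. Indeed, Wiener's lemma gives a trigonometric polynomial $p$ with $\|1-pf\|_{\ell^1}<1$, and the Neumann series applies again.

The *profile* of $f\in\mathcal A$ along $N_i\to\infty$ is the bounded sequence
$$f^\infty[k]=\lim_iN_i^sf[N_i+k].$$
It exists after passing to a subsequence. This device is in the spirit of the limit operator method [17]. Splitting the convolution at $N_i/2$ and using dominated convergence gives
$$(fg)^\infty=f^\infty g+fg^\infty, \tag{4}$$
where products mean convolutions. If $f$ is causal, then $\bar f$ has profile zero.

**Lemma 3.** *Let the matrix $Q$ and the row vector $r$ have entries in $\mathcal A$, and suppose $mQ+r=0$ for a row vector $m$ of bounded sequences. If $Q$ has constant rank near $z_0\in S^1$, then $r(z_0)$ annihilates $\ker Q(z_0)$.*

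*Proof.* By Cramer's rule and a smooth cutoff, any vector in $\ker Q(z_0)$ is the value at $z_0$ of a function $\kappa$ with summable coefficients and $Q\kappa\equiv0$. Then $r\kappa=-m(Q\kappa)=0$. ∎

*A.3. Generic parameters.* We write $H^2$ and $H^\infty$ for the Hardy spaces. A non-zero function in $H^2$ cannot vanish on an arc.

**Lemma 4.** *Almost every $\theta\in\Theta$ has the following properties.*

- *(G1) $\Gamma(z)$ is regular for every $z\in S^1$.*
- *(G2) $A_{W_v,C_v}(z)$ has full column rank for all $v$ and $|z|\le1$.*
- *(G3) For all $x$ and $y\in\mathrm{Sib}(x)$, there is a sequence along which $A^\infty=0$ and $\Omega^\infty$ is the constant matrix unit $e_{xy}$.*
- *(G4) The functions $\Omega_{xy}$, indexed by ordered pairs with $y\in\mathrm{Sib}(x)$, satisfy no non-trivial polynomial relation with coefficients in $H^2$ on any arc.*

We call such parameters *generic*.

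*Proof.* (G1) Consider a minor of $\Gamma$ that admits a perfect matching. It is a non-zero polynomial even for real $A$ and real symmetric $\Omega$. Indeed, matchings with the same monomial differ by reversing cycles of $\Omega$-entries, which preserves the sign. This settles $z=\pm1$.

Now treat all entries as independent variables. By a theorem of Frobenius [16, Section 9.2], the minor is, up to sign, a product of determinants of fully indecomposable blocks. Each of these is irreducible and involves every variable in its block.

On complex $A$ and Hermitian $\Omega$, the conjugate of such a factor $f(A,\Omega)$ is $f(\bar A,\Omega^\top)$. If the two polynomials are not proportional, the zero set of $f$ has real codimension at least two. If they are proportional, the block contains no column of $A$, and its set of variables is invariant under transposition. Then $f$ is a principal minor of $\Omega\succ0$ and has no zero. Normalising the diagonal of $A$ only rescales columns and does not affect this conclusion.

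Fix all coefficients except those at lags $0,\pm1$. For non-real $z$, the remaining coefficients are mapped affinely onto the possible values of $\Gamma(z)$, with $C^1$ dependence on $z$. The pairs of coefficients and $z$ at which the minor vanishes thus lie in finitely many $C^1$ manifolds of codimension at least two. Projecting out the one-dimensional variable $z$ leaves a null set.

(G2) By Lemma 1, each row of $A_{W_v,C_v}$ is omitted by some non-zero minor of size $|C_v|$. These minors therefore have no common factor, and their common zeros have complex codimension at least two. The same projection argument applies. It uses real codimension four for the two-dimensional set of non-real $z$, and real codimension two for real $z$.

(G3) The rescaled coefficients are independent and uniform on $[-R,R]$. Every finite pattern is therefore approximated arbitrarily well at infinitely many positions, almost surely.

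(G4) After multiplication by an outer function, the coefficients lie in $H^\infty$. List the diagonal entries of $\Omega$, and the real and imaginary parts of its free entries above the diagonal, as $f_1,f_2,\dots$. Fix $j$ and one arc from a countable base of arcs avoiding $\pm1$.

Let $\mathcal Z$ be the event that $f_1,\dots,f_{j-1}$ satisfy no relation on any arc, while $f_1,\dots,f_j$ satisfy one on the fixed arc. It is a difference of analytic sets, hence universally measurable. It suffices to show that it is null.

On $\mathcal Z$, the ring $\mathcal R=H^\infty[f_1,\dots,f_{j-1}]$ is a domain. The functions on the arc that are algebraic over $\mathcal R$ form a vector space, as one sees by passing to its field of fractions. Choose a smooth $\varphi$, with the parity of $f_j$, that takes infinitely many distinct constant values on subarcs. A polynomial over $\mathcal R$ that annihilates $\varphi$ has infinitely many roots, so $\varphi$ is not algebraic.

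The translates of $\mathcal Z$ under $f_j\mapsto f_j+t\varphi$ are therefore pairwise disjoint. The coefficients of $\varphi$ decay faster than any power, so the translation changes the product measure by $O(t)$ in total variation. Hence $\mathcal Z$ is null. ∎

## Appendix B. Asymptotic theory

*B.1. Parameters with the same spectrum.* As in [9], we compare two parameters through the support of $A'A^{-1}$.

**Lemma 5.** *Let $\theta$ be generic, and let $\theta'\in\bar\Theta$ satisfy $S(\theta')=S(\theta)$. Then the row supports of $M=A'A^{-1}$ are contained in a family balanced for $I^0$. In particular, $M$ is a $W$-matrix.*

*Proof.* Let $P_v=\{x:M_{vx}\not\equiv0\}$. By (1), the maximum of $|(A^{-1})_{pv}|$ over the strong component of $v$ is positive and attained at $p=v$. Condition (1) for $A'$ then gives $M_{vv}\ne0$, so $v\in P_v$.

With $\Lambda=\operatorname{diag}(\mathbb I,M^*)$ we have $\Gamma'=M\Gamma\Lambda$, and row $v$ of this matrix vanishes on $J_v(I^0)$. We evaluate at a point $z_0$ where the non-zero entries of $M$ do not vanish and all matrices $(\Gamma\Lambda)_{P_v,J_v(I^0)}$ have locally constant rank. We claim that
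$$\kappa|_{\sigma(v)}=0,\quad(\Gamma\Lambda\kappa)_{P_v}=0\quad\Longrightarrow\quad(\Lambda\kappa)|_{\sigma(P_v)}=0. \tag{5}$$

Write $\kappa=(b,c)$. Take profiles of row $v$ along the sequence in (G3). By (4) and Lemma 3, $M_{vx}(M^*c)_y=0$ whenever $y\in\mathrm{Sib}(x)$. So $M^*c$ vanishes on $\mathrm{Sib}(P_v)$, and thus $(Ab)_{P_v}=0$. Row $v$ of $M$ is null on $V\setminus\mathrm{Pa}(v)$, so Lemma 1(b) shows that $b$ vanishes on $\mathrm{Pa}(P_v)$. This proves (5).

Let $\hat P_v$ be the smallest set that contains $v$ and, with each $x$, contains $P_x$. For $P=\hat P_v$ we have $\Gamma'_{P,\cdot}=M_{P,P}\Gamma_{P,\cdot}\Lambda$, with $M_{P,P}$ invertible. For $x\in P$, (5) gives
$$\Lambda\{\kappa\in\ker\Gamma'_{P,\cdot}:\kappa|_{\sigma(x)}=0\}\subset\{\kappa\in\ker\Gamma_{P,\cdot}:\kappa|_{\sigma(P_x)}=0\}\subset\{\kappa\in\ker\Gamma_{P,\cdot}:\kappa|_{\sigma(x)}=0\}.$$
The matrix $\Gamma$ is regular and $\Gamma'$ has the same zero pattern. The first space therefore has at least the dimension of the last, and all three coincide.

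Iterating from $x=v$, a kernel vector of $\Gamma_{P,\cdot}$ that vanishes on $\sigma(v)$ vanishes on $\sigma(P)$. Hence $P$ absorbs $J_v(I^0)$.

If $u\notin\mathrm{Sib}(P)$, apply (5) to the unit vector at $u'$, for every $x\in P$. This gives $P_u\cap\mathrm{Sib}(P)=\emptyset$. By iteration $\hat P_u\cap\mathrm{Sib}(P)=\emptyset$, so $v\notin\mathrm{Sib}(\hat P_u)$. Thus $(\hat P_v)$ is balanced for $I^0$.

It is then also balanced for $I^\dagger$, so $P_v\subset U_v$. Row $v$ of $M$ is consequently null on $J_v(I^*)$, and hence supported on $W_v$. ∎

*B.2. Stability.* Fix a generic $\theta_\circ$. Let $\mathcal X$ be the closed space of matrices $EA_\circ$ such that $E\in L^2$ is causal and, for every $v$, $E_{v,W_v}=0$ and row $v$ of $EA_\circ$ is supported on $\mathrm{Pa}(W_v)$. A subscript $I^*$ on a matrix denotes restriction to the pairs in $I^*$.

**Lemma 6.** *The operator $L_\circ(EA_\circ)=(E\Omega_\circ+\Omega_\circ E^*)_{I^*}$ is bounded below on $\mathcal X$.*

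*Proof.* We omit the subscript $\circ$. For each $v$ let
$$J=J_v(I^*)\setminus\sigma(W_v)=(V\setminus\mathrm{Pa}(W_v))\cup(I_v^*)'.$$
Row $E_v$ satisfies
$$E_v\Gamma_{V,J}=\big(0,\ (L(EA)-\Omega E^*)_{v,I_v^*}\big). \tag{6}$$
By Lemma 1(c) and (G1), $\Gamma_{V\setminus W_v,J}$ has full row rank and a maximal minor without zeros. It therefore has a right inverse over $\mathcal A$.

Multiply (6) by this inverse and project onto non-negative lags. We obtain
$$\|E+\mathcal HE\|_2\le C\|L(EA)\|_2,$$
where $\mathcal H$ is a block Hankel operator with entries $O((1+j+k)^{-s})$. Since $\mathcal H$ is compact, it remains to show that $L$ is injective.

Suppose $L(EA)=0$. Then $E=-\mathcal HE$. This gives $|E[j]|=O(j^{1/2-s})$, so the coefficients are summable, and a second application gives $E\in\mathcal A$.

Let $P_v$ be the support of $E_v$, and choose $z_0$ where the non-zero entries of $E$ do not vanish. Take profiles in (6) along the sequence in (G3). For $(b,c)\in\ker\Gamma_{P_v,J}(z_0)$, extended by zero outside $J$, Lemma 3 yields
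$$E_{vx}c_y+\mathbf 1_{\{x=v\}}\sum_u\bar E_{uy}c_u=0\qquad(y\in\mathrm{Sib}(x)).$$
Taking $x\in P_v$ shows that $c$ vanishes on $\mathrm{Sib}(P_v)$. Lemma 1(b) then shows that $b$ vanishes on $\mathrm{Pa}(P_v)$. So $P_v$ absorbs $J$. Taking $x=v$ and the unit vector at $u'$, for $u\in I_v^*\setminus\mathrm{Sib}(P_v)$, gives $v\notin\mathrm{Sib}(P_u)$.

By Lemma 1(d), the family $(U_v\cup P_v)$ is balanced for $I^\dagger$. Hence $P_v\subset U_v$. Since $I^*_v\cap\mathrm{Sib}(U_v)=\emptyset$, the vector $E_v$ is null on $J$. Full row rank gives $E_v=0$. ∎

**Lemma 7.** *Suppose $\tau$ is $I^*$-invariant. There are $\varepsilon,C>0$ with the following property. Let $\theta,\theta'\in\bar\Theta$ have spectral densities within $L^2$-distance $\varepsilon$ of $S(\theta_\circ)$, and put $d=\|S(\theta')-S(\theta)\|_2$. Then $g_{\theta,a}$ is a gradient, it is linear in $a$, and for $|a|\le1$,*
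$$\big|a^\top(\beta(\theta')-\beta(\theta))-\langle g_{\theta,a},S(\theta')-S(\theta)\rangle\big|\le Cd^{5/3},\qquad\|g_{\theta',a}-g_{\theta,a}\|_2\le Cd^{2/3}.$$

*Proof.* The parameters need not be close to $\theta_\circ$, so we first bring them into a normal form.

*Normal form.* For a matrix $A$ whose rows are supported on the sets $\mathrm{Pa}(W_v)$, put $M=AA_\circ^{-1}$. Define $\tilde A=\mathcal P(A)$ by letting row $v$ of $\tilde A$ be row $v$ of $(M_{W_v,W_v})^{-1}A_{W_v,\cdot}$. The map $\mathcal P$ is unchanged by left multiplication with invertible $W$-matrices, and it is the identity on $A_\circ+\mathcal X$ near $A_\circ$.

If $S(\theta)=S(\theta_\circ)$, then $M$ is a causal $W$-matrix with causal inverse, by Lemma 5. The blocks $M_{W_v,W_v}$ are then invertible on the closed disc, and $\tilde A=A_\circ$.

By compactness of $\bar\Theta$, these blocks remain uniformly invertible for small $\varepsilon$. Hence $\tilde A\in A_\circ+\mathcal X$ is bounded in $C^1$ and as close to $A_\circ$ as we wish in the supremum norm. Moreover $A=N\tilde A$ for a causal $W$-matrix $N$ with causal inverse. By (3),
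$$(\tilde AS\tilde A^*)_{I^*}=0, \tag{7}$$
and the matrices $A^*\alpha A$ and $\tilde A^*\alpha\tilde A$, with $\alpha$ supported on $I^*$, range over the same space.

*The effect depends only on the normal form.* For regular $\bar A$, consider the linear space of products $N\bar A$, with $N$ a $W$-matrix, that have the zero pattern of $A$. Since $W$-matrices form an algebra, every regular point of this space generates the same space. By invariance, $\tau$ has zero derivative along it at these points. So $\tau$ is constant on it wherever defined.

Choose $Q_v\subset W_v$ matched with $C_v$, and define $\bar A$ by
$$\bar A_{v,\cdot}=\tilde A_{v,\cdot}-\tilde A_{v,C_v}(\tilde A_{Q_v,C_v})^{-1}\tilde A_{Q_v,\cdot}.$$
This matrix has the zero pattern of $A$ and is close to $A_\circ$, so it is regular on $S^1$ by (G1). Therefore $\tau(A)=\tau(\bar A)=:\tilde\tau(\tilde A)$, and $\tilde\tau$ is holomorphic near the values of $A_\circ$ on $S^1$.

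*Gradients.* The derivative $d\mathcal P_A$ maps the causal $L^2$ perturbations of the link functions onto $\mathcal X$. To see this, note that $d\mathcal P_A(N\delta)=\delta$ for $\delta\in\mathcal X$. By (G2), the maximal minors of $A_{W_v,C_v}=N_{W_v,W_v}\tilde A_{W_v,C_v}$ have no common zero in the closed disc. They thus generate the disc algebra, and the matrix has a bounded causal left inverse. Using it, we write $N\delta=\Delta+N_1A$, where $\Delta$ is a causal perturbation of the links and $N_1$ is a $W$-matrix. Since $d\mathcal P_A(N_1A)=0$, we get $d\mathcal P_A(\Delta)=\delta$.

On $\mathcal X$ define
$$L\delta=(\delta S\tilde A^*+\tilde AS\delta^*)_{I^*},\qquad\ell(\delta)=\int\psi_a\,d\tilde\tau_{\tilde A}(\delta)\,d\mu .$$
Differentiating (7) shows that $\tilde A^*\alpha\tilde A$ is a gradient exactly when $L^*\alpha=-\ell$. By Lemma 6, $L$ is uniformly bounded below for small $\varepsilon$.

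The variance (2) equals $\langle\alpha,Q\alpha\rangle$, where $Q\alpha=2(\tilde\Omega\alpha\tilde\Omega)_{I^*}$ and $\tilde\Omega=\tilde AS\tilde A^*$. The operator $Q$ is uniformly positive, and the minimiser is
$$\alpha=-Q^{-1}L(L^*Q^{-1}L)^{-1}\ell .$$
Thus $g_{\theta,a}\in L^2$ is linear in $a$ and a Lipschitz function of $(\tilde A,S)$ in the supremum norm.

*Expansion.* Let $\delta=\tilde A'-\tilde A$. Subtracting the two equations (7) gives
$$L\delta=-(\tilde A(S'-S)\tilde A^*)_{I^*}+\rho,\qquad\|\rho\|_2\le C\|\delta\|_\infty(\|\delta\|_2+d).$$
Since $\|\delta\|_\infty$ is small, $\|\delta\|_2\le Cd$. Functions bounded in $C^1$ satisfy $\|f\|_\infty\le C\|f\|_2^{2/3}$. Hence $\|\delta\|_\infty+\|S'-S\|_\infty\le Cd^{2/3}$, which proves the second inequality. The first follows from
$$a^\top(\beta(\theta')-\beta(\theta))=\ell(\delta)+O(d^2)=-\langle\alpha,L\delta\rangle+O(d^2).\qquad∎$$

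*B.3. The support of a gradient.* The next lemma shows that no gradient can use a pair discarded in Step 1. It does not assume invariance.

**Lemma 8.** *Let $\theta$ be generic, and let $g=A^*\alpha A$ be a gradient of $a^\top\beta$. Then $\alpha$ is supported on $I^\dagger$, and*
$$-\langle\alpha,E\Omega+\Omega E^*\rangle=\int\psi_a\,d\tau_A(EA)\,d\mu \tag{8}$$
*for every causal $E\in L^2$ such that row $v$ of $EA$ is supported on $\mathrm{Pa}(v)$ for all $v$.*

*Proof.* With $E=\dot AA^{-1}$ we have $A\dot SA^*=\dot\Omega-E\Omega-\Omega E^*$. Varying $\Omega$ shows that $\alpha$ is supported on $I^0$. Varying the links gives (8) when $EA$ has zero diagonal. Both sides vanish for diagonal $E$, so (8) holds as stated.

By (8), for $p\in\mathrm{Pa}(v)$,
$$2(A^{-1}\Omega\alpha)_{pv}+\psi_a\,\partial\tau/\partial A_{vp}\in zH^2 .$$
Let $b=-(A^{-1}\Omega\alpha)_{V\setminus\mathrm{Pa}(v),v}$, extended by zero, and put
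$$\gamma=\Gamma\binom{b}{\alpha_{\cdot v}}=A_{V,\mathrm{Pa}(v)}(A^{-1}\Omega\alpha)_{\mathrm{Pa}(v),v}.$$
On each arc where $\psi_a$ is constant, $\gamma$ agrees with a function in $H^2$.

Suppose that $\alpha$ is supported on $I^t$. Let $u\in I_v^t$ and $x\in W_v(I^t)\cap\mathrm{Sib}(u)$. By Cramer's rule there is a row vector $m$ of signed minors of $\Gamma$ such that $m\Gamma_{V,J_v(I^t)}=0$ is a polynomial identity and $m_x$ is a non-zero minor.

The vector $(b,\alpha_{\cdot v})$ is supported on $J_v(I^t)$, so $m\gamma=0$ almost everywhere. On each of the arcs, this is a polynomial relation among the entries of $\Omega$ with coefficients in $H^2$. By (G4) it is trivial. We may therefore differentiate it in the variable $\Omega_{xu}$, keeping $\gamma$ fixed. Differentiating the identity for $m$ as well, we get
$$0=\frac{\partial m}{\partial\Omega_{xu}}\,\gamma=-m_x\alpha_{uv}.$$
By (G1), $\alpha_{uv}=0$, and $\alpha_{vu}=0$ because $\alpha$ is Hermitian. So $\alpha$ is supported on $I^{t+1}$. ∎

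*B.4. Proof of Theorem 2.* By Lemma 7, $\mathrm{acov}$ is continuous on the union, over generic $\theta_\circ$, of the open sets
$$\{\theta\in\Theta:\|S(\theta)-S(\theta_\circ)\|_2<\varepsilon(\theta_\circ)\}.$$
Let $\Theta^*$ be the part of this union on which $\mathrm{acov}$ is positive definite.

If zero is a gradient for some $a\neq0$, then every $\psi_a\,\partial\tau/\partial A_{vp}$ lies in $zH^2$. It vanishes on an arc, so it vanishes identically, and $d\tau$ vanishes along $\mathcal B$. This has probability zero, because $\tau$ is non-constant and $A(z)$ has a density at each non-real $z$. Hence $\Theta^*$ has full measure.

Uniformly on $\bar\Theta$, each sample autocovariance has variance $O(T^{-1})$. The bias of $\hat S$ has $L^2$-norm $O(T^{-1}+T^{(1/2-s)/3})=o(T^{-1/2})$. Thus $\hat S-S(\theta_T)$ and $S(\hat\theta)-S(\theta_T)$ are both $O_p(T^{-1/3})$ in $L^2$. Lemma 7 gives
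$$a^\top(\hat\beta-\beta(\theta_T))=\langle g_{\theta_T,a},\hat S-S(\theta_T)\rangle+O_p(T^{-5/9}),$$
and it also gives the consistency of $\mathrm{acov}(\hat\theta)$.

For Hermitian $g\in L^2$, the variable $T\langle g,\hat S\rangle$ is a Gaussian quadratic form. Its block Toeplitz matrix has squared Frobenius norm at most $T\|g\|_2^2$, and the covariance matrix of the sample has bounded operator norm. Together with the bias bound, this gives
$$T\,\mathbb E\langle g,\hat S-S\rangle^2\le C\|g\|_2^2 .$$
We may therefore approximate $g_{\theta_T,a}\to g_{\theta,a}$ by a fixed trigonometric polynomial $g$. For such $g$, the quadratic form $\sqrt T\langle g,\hat S\rangle$ has eigenvalues $O(T^{-1/2})$, and its variance tends to (2). It is asymptotically normal after centring, by Lyapunov's theorem.

Finally, suppose $I^*=I^\dagger$ and $\theta$ is generic. By Lemma 8, $g_{\theta,a}$ minimises (2) over all gradients. Its variance is thus the information bound. ∎

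*B.5. Proof of Theorem 1.* If $\tau$ is $I^*$-invariant, Theorem 2 gives statement 2 and Lemma 7 gives statement 3. The converse has three parts.

*Without a gradient, the rate is impossible.* Suppose that a component of $\beta$ has no gradient at $\theta$, and that no coefficient of $\theta$ lies on the boundary of the box. Given $c,\eta>0$, choose $\dot\theta$ with $\|\dot S\|_2<\eta$ and $|\dot\beta|>2c$. Put $\theta_T=\theta+\dot\theta/\sqrt T$.

The covariance matrices of the sample under $\theta$ and $\theta_T$ have eigenvalues bounded away from zero. For large $T$ they differ by at most $\eta$ in Frobenius norm. The two laws are then within $C\eta$ in total variation, whereas the estimands differ by more than $2c/\sqrt T$. Under one of the two laws, any estimator has error above $c/\sqrt T$ with probability at least $(1-C\eta)/2$.

So $\beta$ is not root-$T$ estimable at any point in the closure of the set of such $\theta$. It now suffices to show that $\operatorname{Re}\beta$ has no gradient almost everywhere on a suitable open set. Let $\psi=\psi_{(1,0)}$.

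*Suppose $\tau$ is not $I^\dagger$-invariant.* By Cramer's rule, there is a matrix $E$, polynomial in $A$, with the following properties. Only one row $v$ is non-zero, this row is supported on $W_v(I^\dagger)$, row $v$ of $EA$ is supported on $\mathrm{Pa}(v)$, and $q=d\tau_A(EA)$ is a non-zero rational function of $A$.

For almost every $\theta$, $q$ is a non-zero causal function of $z$. The matrix $E\Omega$ vanishes on $I^\dagger$. If a gradient existed, (8) applied to $z^kE$, $k\ge0$, would give $\psi q\in zH^2$. This is impossible, because $\psi q$ vanishes on an arc but not identically.

*Suppose $\tau$ is not $I^*$-invariant.* Choose a real regular constant matrix $A_0$ near $\mathbb I$, with unit diagonal, at which invariance fails. Let $K=I^\dagger\setminus I^*$. Let $\mathcal E_v$ be the space of real $m$ supported on $U_v\setminus\{v\}$ with $mA_0$ supported on $\mathrm{Pa}(v)$. Write $\ell_v(m)$ for the derivative of $\tau$ when $mA_0$ is added to row $v$. Some $\ell_v$ is non-zero.

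Consider the real symmetric $\Omega$ near $\mathbb I$ for which $[A_0\mid\Omega]$ is regular. By the proof of (G1), we may choose $A_0$ so that they form a non-empty open set. For these $\Omega$, the map $m\mapsto(m\Omega)_{K_v}$ on $\mathcal E_v$ is onto, because $U_v$ absorbs $J_v(I^\dagger)$.

We claim that for one such $\Omega_0$ there is a matrix $E_0$, with rows in the spaces $\mathcal E_v$, satisfying
$$(E_0\Omega_0+\Omega_0E_0^\top)_K=0,\qquad d\tau_{A_0}(E_0A_0)\ne0 .$$
Otherwise, for each $\Omega$ there is a symmetric multiplier $\nu$, supported on $K$, with
$$\ell_v(m)=\sum_{u\in K_v}\nu_{vu}(m\Omega)_u\qquad(m\in\mathcal E_v). \tag{9}$$
By surjectivity, (9) determines row $v$ of $\nu$ as a smooth function of $\Omega$. This function does not involve row or column $v$ of $\Omega$.

Let $u\in K_v$, and choose $m\in\mathcal E_u$ such that $(m\Omega)_{K_u}$ is the unit vector at $v$. Differentiate equation (9) for $u$ with respect to $\Omega_{vv}$, and with respect to $\Omega_{yv}=\Omega_{vy}$ for $y\leftrightarrow v$. As $\nu_{uv}=\nu_{vu}$ does not depend on these entries,
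$$\nu_{uv}m_v=0,\qquad\nu_{uv}m_y+\nu_{uy}m_v=0 .$$
If $\nu_{uv}\ne0$, then $m$ vanishes on $\mathrm{Sib}(v)$, contradicting $(m\Omega)_v=1$. So $\nu=0$, and all $\ell_v$ vanish. This contradiction proves the claim.

Now let $\theta_0=(A_0,\Omega_0)\in\Theta$. For causal $E\in L^2$ with rows supported on the sets $U_v\setminus\{v\}$, define
$$\Psi_\theta(E)=\Big(\big((EA)_{v,\mathrm{Pa}(U_v)\setminus\mathrm{Pa}(v)}\big)_{v\in V},\ (E\Omega+\Omega E^*)_K\Big).$$
The first component is causal and the second is Hermitian. At $\theta_0$, we can prescribe the first component and all entries $(E\Omega_0)_{vu}$, $u\in K_v$, as arbitrary causal functions. Every $L^2$ function is the sum of a causal function and the conjugate of one. Hence $\Psi_{\theta_0}$ is onto.

The operator $\Psi_\theta$ is norm continuous in $\theta$. For $\theta$ near $\theta_0$, it therefore has a kernel element $E_\theta$ that tends to $E_0$ as $\theta\to\theta_0$. The matrix $E_\theta\Omega+\Omega E_\theta^*$ vanishes on $K$ by construction. It vanishes on $I^*$ because $I^*_v\cap\mathrm{Sib}(U_v)=\emptyset$.

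At a generic $\theta$ with a gradient, (8) would thus give $\int\psi\,d\tau_A(E_\theta A)\,d\mu=0$. But this integral tends to $d\tau_{A_0}(E_0A_0)\ne0$. So no generic parameter in some neighbourhood of $\theta_0$ has a gradient. ∎
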